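\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}

\begin{document}

\title{A short proof of consistency and asymptotic normality\\ in affiliation networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An affiliation network records which of $n$ actors take part in which of $m$ events.
For the exponential family whose sufficient statistic is the degree sequence, Zhang, Qian, Qin and Yan
showed that the maximum likelihood estimator is uniformly consistent and asymptotically normal when the
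parameters grow at most like a small multiple of $\log n$.
We derive both results from a single application of one elementary lemma, which is proved by maximizing the likelihood over a cube.
The argument uses no inverse of the Fisher information matrix, no iteration and no auxiliary leave-one-out estimators.
It also gives a better error bound under weaker conditions.
The original hypothesis $m/n=O(1)$ has to be read as $n/m=O(1)$, and we show that this correction is necessary.

\vskip 5pt\noindent
\textbf{Key words}: Affiliation networks; Asymptotic normality; Consistency; Maximum principle; Rasch model

\vskip 5pt\noindent
\textbf{Mathematics Subject Classification:} 62E20, 62F12.
\end{abstract}

\section{Introduction}

Many relational data sets link objects of two kinds, such as directors and boards, students and clubs, or examinees and
the questions they answer correctly. Such a data set is called an affiliation network, and its two kinds of nodes are called
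actors and events. The basic model for unequal degrees in these networks gives one parameter to each node and
makes the log-odds of an edge the sum of the parameters at its ends [\citet{Rasch}, \citet{IW}].
Every new node brings a new parameter, so classical likelihood theory does not apply.

For bounded parameters, \citet{Haberman} proved that the maximum likelihood estimator (MLE) is consistent and asymptotically
normal, and \citet{CLOX} allowed missing entries.
\citet{ZQQY} obtained both properties for parameters of size up to $\tau\log n$, and theirs are the theorems reproved here.
Their proof has seven lemmas. It rests on an entrywise approximation to the inverse of the Fisher information matrix and
on a convergence theorem for Newton's method, and for the details of both it refers to \citet{YLZ}.
Approximate inverses were used earlier by \citet{SY} for the Bradley--Terry model and by \citet{YX} for the $\beta$-model,
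where \citet{CDS} had proved consistency by a contraction argument.
\citet{FJYZ} extended the bipartite theory to weighted edges.

The model is also a Bradley--Terry model on a complete bipartite comparison graph, and that literature offers other routes.
\citet{GSZ} avoid approximating the inverse. They subtract from each estimation error the score divided by its variance,
and bound the remainder by a leave-two-out analysis.
\citet{HLX} treat general graphs by taking one preconditioned gradient step from the true parameter.
They locate the MLE near the resulting point with a surrogate likelihood and a level-set estimate for electrical potentials.
Both papers state their theorems for bounded parameters.
\citet{YM} allow growing parameters and prove consistency on general graphs by repeatedly shrinking the level sets of the error.
In the present model, their Theorem 3.1 gives the bound of Theorem \ref{thm:consistency} below with an extra factor $\log n$.

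In this paper we give a short, self-contained proof of both theorems of \citet{ZQQY}.
A deterministic lemma says that an approximate solution of the likelihood equations lies close to an exact one.
We apply it once, at the point obtained by adding to each true parameter its centered degree divided by the variance of that degree.
This yields the existence of the MLE together with an expansion that contains both theorems, so no preliminary consistency result is needed.

The point we use is the leading term of \citet{GSZ}, and it is implicit in the approximate inverses mentioned above.
The plan of looking for the MLE near a one-step approximation appears in \citet{HLX}.
The lemma uses familiar devices: showing that a constrained maximizer is interior, the energy identity for a graph Laplacian,
and comparing the largest and smallest errors as in \citet{SY}.
Our contribution is to observe that, on a cube, one first-order inequality supplies both estimates, and that on a complete bipartite graph
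they finish the argument in a few lines.

Section \ref{sec:model} sets up the model, Section \ref{sec:results} states the theorems and compares them with the original ones,
and Section \ref{sec:discussion} discusses the method. The proofs are in the appendix.

\section{Model}\label{sec:model}

\subsection{Notations}

There are $m$ events and $n$ actors and, as in \citet{ZQQY}, $m\le n$ throughout. Limits are taken as $n\to\infty$, and $m$ and the parameters may depend on $n$.
The data form a $0$--$1$ matrix $X=(x_{i,j})_{m\times n}$, with row sums $d_1,\dots,d_m$ and column sums $b_1,\dots,b_n$.

To treat all nodes alike, we label the events by $A=\{1,\dots,m\}$ and the actors by $P=\{m+1,\dots,m+n\}$, and put
$\mathbf g=(d_1,\dots,d_m,b_1,\dots,b_n)^\top$.
We write $i\sim j$ when one of the nodes $i,j$ is in $A$ and the other is in $P$, and $n_i$ for the number of nodes $j\sim i$.
Thus $n_i=n$ on $A$ and $n_i=m$ on $P$. The vector $\bsig$ has entries $\sigma_i=1$ on $A$ and $\sigma_i=-1$ on $P$.

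Let $\mu(t)=e^t/(1+e^t)$. Since $\mu'=\mu(1-\mu)$ and $\mu''=\mu'(1-2\mu)$, we have $|\mu''|\le\mu'\le\mu'(0)=1/4$. Hence
\begin{equation}\label{eq:mu}
\mu'(t+h)\ge e^{-|h|}\mu'(t),\qquad |\mu(t+h)-\mu(t)-\mu'(t)h|\le h^2/8 .
\end{equation}

\subsection{The model and its likelihood}

The $x_{i,j}$ are independent, with $\PP(x_{i,j}=1)=\mu(\alpha_i+\beta_j)$.
In terms of $\bth=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_n)^\top\in\R^{m+n}$, the log-likelihood is
\[
\ell(\bth)=\sum_{i=1}^m\sum_{j=1}^n\left\{x_{i,j}(\alpha_i+\beta_j)-\log(1+e^{\alpha_i+\beta_j})\right\},
\]
and its gradient $F$ has coordinates
\[
F_i(\bth)=g_i-\sum_{j\sim i}\mu(\theta_i+\theta_j),\qquad i=1,\dots,m+n .
\]
Because $\ell(\bth+c\bsig)=\ell(\bth)$ for all $c$, the true parameter $\bth^*$ and the MLE $\widehat\bth$ are normalized by $\theta_{m+n}=\beta_n=0$.

The function $\ell$ is strictly concave in the matrix $(\alpha_i+\beta_j)$, and this matrix determines $\bth$ once $\beta_n=0$.
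So there is at most one MLE. It exists if and only if $F$ has a zero $\widehat\bet\in\R^{m+n}$, and in that case
\begin{equation}\label{eq:normalize}
\widehat\bth=\widehat\bet+\widehat\eta_{m+n}\,\bsig .
\end{equation}

\section{Asymptotic results}\label{sec:results}

From now on $X$ is drawn from the model with parameter $\bth^*$. The nonzero entries of the Fisher information matrix are
\[
v_{i,j}=\mu'(\theta_i^*+\theta_j^*)\quad(i\sim j),\qquad v_{i,i}=\sum_{j\sim i}v_{i,j}=\mathrm{Var}(g_i).
\]
In our notation, the matrix $S^*=(s_{i,j})$ of \citet{ZQQY} is
\[
s_{i,j}=\frac{1_{\{i=j\}}}{v_{i,i}}+\frac{\sigma_i\sigma_j}{v_{m+n,m+n}},\qquad i,j=1,\dots,m+n-1 .
\]
We begin with consistency, which is proved in Appendix A.

\begin{theorem}\label{thm:consistency}
Suppose that $e^{4\|\bth^*\|_\infty}\log n=o(m)$. Then the MLE exists with probability tending to one, it is unique whenever it exists, and
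\[
\|\widehat\bth-\bth^*\|_\infty=O_p\left(\frac{(\log n)^{1/2}e^{2\|\bth^*\|_\infty}}{m^{1/2}}\right)=o_p(1).
\]
The hypothesis holds if $n/m=O(1)$ and $\|\bth^*\|_\infty\le\tau\log n$ for a constant $\tau<1/4$.
\end{theorem}

The central limit theorem is proved in Appendix B. A subscript $K$ denotes the subvector or principal submatrix indexed by a set $K$.

\begin{theorem}\label{thm:clt}
Suppose that $e^{4\|\bth^*\|_\infty}n^{1/2}\log n=o(m)$. Fix $k\ge1$, and let $K$ be any $k$-element subset of $\{1,\dots,m+n-1\}$, possibly depending on $n$. Then
\[
(S^*_K)^{-1/2}(\widehat\bth-\bth^*)_K\ \xrightarrow{\ d\ }\ N(0,I_k).
\]
The hypothesis holds if $n/m=O(1)$ and $\|\bth^*\|_\infty\le\tau\log n$ for a constant $\tau<1/8$.
\end{theorem}

\begin{remark}
Theorem 1 of \citet{ZQQY} assumes $\tau<1/24$ and gives the rate $(\log n)^{1/2}e^{6\|\bth^*\|_\infty}/n^{1/2}$.
Their Theorem 2 assumes $\tau<1/36$ and takes $K=\{1,\dots,k\}$. When $n/m=O(1)$, both are special cases of the theorems above.
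\end{remark}

\begin{remark}\label{rem:ratio}
The condition on the dimensions is printed in \citet{ZQQY} as $m/n=O(1)$, which is automatic since $m\le n$.
Their proofs use $n/m=O(1)$, for example in their Lemma 1, where a quantity that is $o(n)$ is concluded to be $o(m)$.
Read literally, both statements are false, already for $\bth^*=0$. We show in Appendix C that the MLE fails to exist when $m$ is very small,
and that the stated rate fails whenever $n/m$ is unbounded. So $n/m=O(1)$ is exactly the range in which their Theorem 1 is true.
\end{remark}

\section{Summary and discussion}\label{sec:discussion}

Existence, consistency and asymptotic normality all come from one expansion, Proposition \ref{prop:expansion} below.
Apart from calculus, the proofs use only Bernstein's inequality and the central limit theorem for bounded summands.
Two facts keep them short. First, Lemma \ref{lem:stability} needs only a lower bound on the edge weights.
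These weights may therefore depend on the data and on the unknown solution, and the nonlinear equations can be handled as if they were linear.
Second, the point at which the lemma is applied is explicit, so every random quantity that has to be bounded is a linear function of $X$.

The lemma uses the fact that every actor--event pair is observed, and it does not replace the work cited above on sparse or irregular designs.
We do not claim that the thresholds $1/4$ and $1/8$ are optimal.
For bounded parameters our two hypotheses become $\log n=o(m)$ and $n^{1/2}\log n=o(m)$, which are the conditions of \citet{CLOX} for a fully observed matrix.

\section*{Appendix}

We first prove the deterministic lemma on which both theorems rest.

\begin{lemma}\label{lem:stability}
Let $\bet\in\R^{m+n}$, $\kappa>0$ and $0<\delta<1/4$. Suppose that
\[
\mu'(\eta_i+\eta_j+t)\ge\kappa\quad\text{for all } i\sim j,\ |t|\le1,
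\qquad\text{and}\qquad
|F_i(\bet)|\le n_i\kappa\delta\quad\text{for all } i .
\]
Then $F$ has a zero $\widehat\bet$ with $\|\widehat\bet-\bet\|_\infty\le2\delta$.
\end{lemma}

\begin{proof}
Let $\mathbf u$ maximize the function $f(\mathbf u)=\ell\big((\eta_i+\sigma_iu_i)_{i}\big)$ over the cube $[-\frac12,\frac12]^{m+n}$.
Adding a constant to all the $u_i$ does not change $f$, so we may assume that $\max_iu_i=M$ and $\min_iu_i=-M$ for some $M\in[0,\frac12]$.
It suffices to show that $M\le2\delta$. Indeed, $\mathbf u$ is then interior to the cube, so $\nabla f(\mathbf u)=0$, and
$\widehat\eta_i=\eta_i+\sigma_iu_i$ defines the required zero. We may assume $M>0$.

For $i\sim j$ we have $\sigma_iu_i+\sigma_ju_j=\sigma_i(u_i-u_j)\in[-1,1]$. The mean value theorem, applied to $\mu$ once for each pair, gives numbers
$c_{i,j}=c_{j,i}\ge\kappa$ such that
\[
\partial_if(\mathbf u)=\sigma_iF_i(\bet)-\sum_{j\sim i}c_{i,j}(u_i-u_j).
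\]
Moving $u_i$ towards $0$ keeps $\mathbf u$ in the cube, so $u_i\,\partial_if(\mathbf u)\ge0$. Therefore
\begin{equation}\label{eq:key}
u_i\sum_{j\sim i}c_{i,j}(u_i-u_j)\le Mn_i\kappa\delta\qquad\text{for every } i .
\end{equation}
Let $\bar u_A$ and $\bar u_P$ be the averages of $\mathbf u$ over $A$ and over $P$. We use \eqref{eq:key} in two ways.

First, sum it over all nodes. The left sides add up to $\sum_{i\in A,j\in P}c_{i,j}(u_i-u_j)^2$, and $\sum_in_i=2mn$. By the Cauchy--Schwarz inequality,
\[
(\bar u_A-\bar u_P)^2\le\frac1{mn}\sum_{i\in A,\,j\in P}(u_i-u_j)^2\le2M\delta .
\]

Second, take a node with $u_i=M$. All the differences $u_i-u_j$ are nonnegative, so we may replace $c_{i,j}$ by $\kappa$ in \eqref{eq:key}, which gives
$n_i^{-1}\sum_{j\sim i}(M-u_j)\le\delta$. In the same way, a node with $u_i=-M$ gives $n_i^{-1}\sum_{j\sim i}(M+u_j)\le\delta$. Hence
\[
M\le\delta+\max(\bar u_A,\bar u_P),\qquad M\le\delta-\min(\bar u_A,\bar u_P).
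\]
Adding these two inequalities, we obtain
\[
2M\le2\delta+|\bar u_A-\bar u_P|\le2\delta+\sqrt{2M\delta}.
\]
If $M>2\delta$, both terms on the right would be smaller than $M$. So $M\le2\delta$.
\end{proof}

\subsection*{Appendix A: Proofs for Theorem \ref{thm:consistency}}

Let $Y$ be a sum of independent centered random variables, each at most $1$ in absolute value, with $\mathrm{Var}(Y)\le s$.
Bernstein's inequality [\citet{BLM}, Chapter 2] states that $\PP(|Y|>t)\le2\exp\{-t^2/(2s+2t/3)\}$ for $t>0$. In particular,
\begin{equation}\label{eq:bernstein}
\PP\big(|Y|>3\sqrt{s\log n}\big)\le2n^{-2}\qquad\text{if } s\ge\log n .
\end{equation}
Define
\[
z_i=\frac{g_i-\E g_i}{v_{i,i}},\qquad q=\min_{i\sim j}v_{i,j},\qquad \eps=\frac{\log n}{mq^2}.
\]
By \eqref{eq:mu}, $e^{-2\|\bth^*\|_\infty}/4\le q\le1/4$, so that
\begin{equation}\label{eq:eps}
\eps\le16\,e^{4\|\bth^*\|_\infty}\frac{\log n}{m}.
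\end{equation}

\begin{proposition}\label{prop:expansion}
Let $n\ge3$ and $\eps\le1/200$. With probability at least $1-8/n$, we have $\|\mathbf z\|_\infty\le3\sqrt{q\eps}$, the MLE exists, and
\[
\big|\widehat\theta_i-\theta_i^*-(z_i+\sigma_iz_{m+n})\big|\le200\,\eps\qquad\text{for all } i .
\]
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:stability} at $\bet=\bth^*+\mathbf z$. Put $y_i=n_i^{-1}\sum_{j\sim i}v_{i,j}z_j$.
Since $F_i(\bth^*)=v_{i,i}z_i$, the linear approximation to $F_i(\bet)$ is
\[
v_{i,i}z_i-\sum_{j\sim i}v_{i,j}(z_i+z_j)=-n_iy_i ,
\]
and the second inequality in \eqref{eq:mu} gives
\begin{equation}\label{eq:residual}
|F_i(\bet)|\le n_i\big(|y_i|+\tfrac12\|\mathbf z\|_\infty^2\big).
\end{equation}

The bound \eqref{eq:bernstein} applies to $g_i-\E g_i$ with $s=v_{i,i}\ge mq\ge\log n$.
Next, each entry of $X$ occurs in exactly one of the degrees $g_j$ with $j\sim i$.
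So $y_i$ is a linear combination of the $mn$ centered entries of $X$, with positive coefficients $v_{i,j}/(n_iv_{j,j})\le1/(4n_in_jq)=1/(4mnq)$.
Thus \eqref{eq:bernstein} also applies to $4mnq\,y_i$, with $s=mn$.
These are $2(m+n)\le4n$ applications in all. Hence, with probability at least $1-8/n$, for every $i$,
\[
|z_i|\le3\sqrt{\frac{\log n}{mq}}=3\sqrt{q\eps},\qquad
|y_i|\le\frac{3\sqrt{\log n}}{4q\sqrt{mn}}\le\frac{\log n}{mq}=q\eps .
\]

On this event, \eqref{eq:residual} gives $|F_i(\bet)|\le6n_iq\eps$.
Also $|z_i+z_j|\le1$, so the first inequality in \eqref{eq:mu} gives $\mu'(\eta_i+\eta_j+t)\ge e^{-2}q\ge q/8$ for $i\sim j$ and $|t|\le1$.
Lemma \ref{lem:stability}, with $\kappa=q/8$ and $\delta=48\eps<1/4$, provides a zero $\widehat\bet=\bth^*+\mathbf z+\mathbf w$ of $F$ with $\|\mathbf w\|_\infty\le96\eps$.
So the MLE exists. By \eqref{eq:normalize} and $\theta^*_{m+n}=0$,
\[
\widehat\theta_i-\theta_i^*-(z_i+\sigma_iz_{m+n})=w_i+\sigma_iw_{m+n},
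\]
which is at most $192\eps$ in absolute value.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:consistency}]
Uniqueness was shown in Section \ref{sec:model}. By \eqref{eq:eps}, $\eps\to0$. By Proposition \ref{prop:expansion}, with probability tending to one the MLE exists and
\[
\|\widehat\bth-\bth^*\|_\infty\le6\sqrt{q\eps}+200\eps=O(\sqrt\eps).
\]
Inserting \eqref{eq:eps} gives the stated rate.
\end{proof}

\subsection*{Appendix B: Proofs for Theorem \ref{thm:clt}}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
By \eqref{eq:eps}, $n^{1/2}\eps\to0$. In particular $v_{i,i}\ge mq\to\infty$.
Let $\boldsymbol\xi$ be the vector of the $k+1$ standardized degrees $\xi_i=(g_i-\E g_i)/v_{i,i}^{1/2}$, $i\in K\cup\{m+n\}$.
Two different degrees share at most one entry of $X$. Delete from each of these $k+1$ centered degrees the at most $k$ summands that it shares with the others.
This changes $\xi_i$ by at most $k/v_{i,i}^{1/2}\to0$. It leaves $k+1$ independent sums of independent centered variables bounded by $1$,
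with variances $v_{i,i}-O(1)\to\infty$. By Lindeberg's theorem each such sum, divided by its standard deviation, converges in law to $N(0,1)$.
Hence $\boldsymbol\xi\xrightarrow{d}N(0,I_{k+1})$.

Since $z_i=\xi_i/v_{i,i}^{1/2}$, we can write $(z_i+\sigma_iz_{m+n})_{i\in K}=B\boldsymbol\xi$, where
\[
B=\Big[\,\mathrm{diag}\big(v_{i,i}^{-1/2}\big)_{i\in K}\ \Big|\ v_{m+n,m+n}^{-1/2}\,\bsig_K\Big],\qquad BB^\top=S_K^* .
\]
All eigenvalues of $S^*_K$ are at least $\min_i1/v_{i,i}\ge4/n$. So Proposition \ref{prop:expansion} gives
\[
(S_K^*)^{-1/2}(\widehat\bth-\bth^*)_K=H\boldsymbol\xi+O_p(n^{1/2}\eps)=H\boldsymbol\xi+o_p(1),\qquad H=(S_K^*)^{-1/2}B .
\]
The nonrandom $k\times(k+1)$ matrices $H$ satisfy $HH^\top=I_k$, so they lie in a compact set.
Every subsequence therefore has a further subsequence along which $H$ converges, and along it $H\boldsymbol\xi\xrightarrow{d}N(0,I_k)$.
Thus the whole sequence has this limit.
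\end{proof}

\subsection*{Appendix C: Proofs for Remark \ref{rem:ratio}}

This part is not used in the proofs of the theorems. It only shows that the printed condition $m/n=O(1)$ must be corrected.
If $n/m$ is merely unbounded, part (b) applies along a subsequence.

\begin{proposition}
Let $\bth^*=0$.

{\rm(a)} If $m\le\frac12\log_2n$, the probability that the MLE exists tends to zero.

{\rm(b)} If $m/n\to0$, then for each constant $C>0$, the probability that the MLE exists and satisfies $\|\widehat\bth\|_\infty\le C(\log n/n)^{1/2}$ tends to zero.
\end{proposition}

\begin{proof}
The degrees $b_1,\dots,b_n$ are independent $\mathrm{Binomial}(m,1/2)$ variables.
So if an integer $r=r_n$ satisfies $n\,\PP(b_1=r)\to\infty$, then with probability tending to one some $b_j$ equals $r$.

(a) Take $r=0$, for which $\PP(b_1=r)=2^{-m}\ge n^{-1/2}$. If $b_j=0$, then $F_{m+j}$ is negative everywhere, and $F$ has no zero.

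(b) On the event in question, the equations $F_{m+j}(\widehat\bth)=0$ and the bound $\mu'\le1/4$ give
$b_j\le m/2+t$ for all $j$, where $t=\frac12Cm(\log n/n)^{1/2}$.
Take $r=\lfloor m/2+t\rfloor+1$, which is at most $m$ for large $n$, and put $p=r/m$.
By Stirling's formula and $\log x\le x-1$, there is an absolute constant $c>0$ such that
\[
\PP(b_1=r)\ge\frac c{\sqrt m}\,e^{-m\{p\log(2p)+(1-p)\log(2-2p)\}}\ge\frac c{\sqrt m}\,e^{-m(2p-1)^2},
\]
with the convention $0\log0=0$. Here $m(2p-1)^2\le4(t+1)^2/m\le2C^2(m/n)\log n+8=o(\log n)$.
So $\PP(b_1=r)\ge n^{-1/2-o(1)}$, and with probability tending to one some $b_j$ equals $r>m/2+t$.
\end{proof}

\end{document}
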